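\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,geometry,natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{As}{Assumption}[section]
\newtheorem{Cor}{Corollary}[section]
\newtheorem{Lem}{Lemma}[section]
\newtheorem{Prop}{Proposition}[section]
\newtheorem{Theo}{Theorem}[section]
\theoremstyle{remark}
\newtheorem{Def}{Definition}[section]
\newtheorem{Ex}{Example}[section]
\newtheorem{Rem}{Remark}[section]

\DeclareMathOperator{\Exp}{\mathbb E}
\DeclareMathOperator{\Prob}{\mathbb P}
\DeclareMathOperator{\ran}{ran}
\newcommand{\cH}{\mathcal H}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\I}{\mathbb I}
\newcommand{\bP}{\boldsymbol\Phi}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Existence and Linearity of Functional\\ Periodic ARMA Processes}
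\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An ARMA equation defines a time series model only if it has a stationary solution. For matrix coefficients it is known exactly when this happens, whereas the criteria for operators cover special classes only. This paper gives necessary and sufficient conditions for functional periodic ARMA equations in separable Hilbert spaces, driven by independent innovations without any moment assumption. A cyclostationary solution exists if and only if, in each season, the response to a single innovation has finite expected truncated energy, and a deterministic drift condition holds. Every solution that is cyclostationary jointly with the noise is then a two-sided linear process plus an independent term. The only hypothesis is that the one-cycle operator has no invariant measure of positive entropy. This holds for all compact, normal and power-bounded operators, and whenever the spectrum meets the unit circle in a null set. For arbitrary bounded operators, we characterize the existence of a unique solution, of a causal solution, and of a solution with a finite moment of any given order $\tau>1$. The restriction on $\tau$ is sharp: there is an autoregression with Gaussian innovations that has an integrable stationary solution but no linear one.
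\end{abstract}

\noindent{\small\textit{MSC 2020 subject classifications:} 60G10, 62M10, 62R10, 37A35}

\noindent{\small\textit{Keywords:} ARMA; cyclostationarity; entropy; functional time series; heavy tails; PARMA; unit roots}

\section{Introduction}

Linear recursions are the standard models for time series of curves. The theory of functional autoregressive (fAR) processes is laid out in \citet{Bosq}, and functional ARMA processes are treated in \citet{KKW}. Seasonally varying operators were introduced by \citet{SH}. Recently, \citet{KP} proposed the functional periodic ARMA (fPARMA) model
\begin{equation}\label{model}
X_k=\sum_{i=1}^p\phi_{i,k}(X_{k-i})+\sum_{j=1}^q\psi_{j,k}(\eps_{k-j})+\eps_k,\qquad k\in\Z,
\end{equation}
in which the operators and the law of the innovations repeat with period $T$. Estimation and prediction in this model presuppose a solution whose law repeats as well. Their Theorem~4.1 provides one if the innovations have finite variance and the operator $\bP$ that carries the autoregression through one cycle has spectral radius below one. Neither condition is necessary.

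For $T=1$ and finitely many dimensions, the existence problem is completely solved. \citet{BL} treat the scalar case and \citet{BLV} the multivariate case, for arbitrary i.i.d.\ noise and arbitrary roots. The closest result in infinite dimensions is due to \citet{Sp}, who works in Banach spaces with $T=1$. If the spectrum of the autoregressive operator avoids the unit circle, he shows that a logarithmic moment is sufficient, and that it is necessary if the operator is also invertible. He further treats strongly stable operators and isometries, and shows by examples that the spectrum and moment conditions cannot give a complete characterization. Invertibility fails for the compact operators used in functional data analysis. Isolated unit roots are studied in the literature on functional cointegration; see \citet{BS}, and \citet{HB} for a decomposition of general solutions along points of the spectrum.

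These approaches split the space into a part on which the recursion is solved forward and a part on which it is solved backward. No bounded splitting of this kind is available in general when the spectrum crosses the unit circle. Without moments there is no spectral representation either. It is then not even clear that a stationary solution has to depend linearly on the innovations.

This article gives a criterion that needs no splitting. Feed a single impulse $x$ into \eqref{model} in season $s$, and let $\kappa_s(x)$ be the infimum of $\sum_k\min(\|y_k\|^2,1)$ over all two-sided solutions $y$. Our main result, Theorem~\ref{main}, states that a cyclostationary solution exists if and only if
\[
\Exp\kappa_s(\eps_s-\eps_s')<\infty,\qquad s=1,\dots,T,
\]
and a drift condition holds, which is void for symmetric noise. Here $\eps'$ is an independent copy of $\eps$. The theorem also describes all solutions. It assumes only that the invariant measures of $\bP$ have zero entropy. For compact operators it yields explicit conditions that extend those of \citet{BLV}. For arbitrary bounded operators we then characterize uniqueness, causality and finite moments of order $\tau>1$. Finally, we construct an equation with an integrable stationary solution for which the criterion fails. Hence the entropy assumption cannot be dropped, and $\tau>1$ cannot be relaxed. To our knowledge, the main theorem is new already for the non-periodic fAR$(1)$ equation.

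The central step is a rigidity argument. Exchanging innovations between two independent copies of the noise produces a solution of the homogeneous equation. This solution must vanish, because zero-entropy processes are independent of i.i.d.\ ones \citep{Fu}, and its vanishing forces linearity. We also borrow three other ideas. The averaging argument in the weak topology is a form of the Krylov--Bogolyubov method, used for linear operators by \citet{GL}. The duality in the moment theorem goes back to \citet{Ro}. The counterexample uses Riesz products \citep{Zy}.

Section~\ref{S:prelim} fixes notation, and Section~\ref{S:model} introduces the model and its impulse responses. The main theorem and its explicit forms are given in Section~\ref{S:main}. Section~\ref{S:general} deals with arbitrary bounded operators. The proofs are in Section~\ref{S:proofs}, and Section~\ref{S:end} contains final remarks.

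\section{Preliminaries}\label{S:prelim}

\subsection{Notation}

Throughout, $\cH$ is a real separable Hilbert space, $\mathcal L_\cH$ is the space of bounded linear operators on it, and $\I$ is the identity. Spectra refer to the complexification, and $\mathbb T$ is the unit circle. We write $\ell^2=\ell^2(\Z;\cH)$, and $\delta_tx$ is the sequence that equals $x$ at time $t$ and zero elsewhere. Further, $[x]=x\mathbf 1\{\|x\|\le1\}$ and $\nu_\tau(X)=(\Exp\|X\|^\tau)^{1/\tau}$. For $\tau\ge0$, put
\[
w_\tau(x)=\begin{cases}\|x\|^2,&\|x\|\le1,\\ \|x\|^\tau,&\|x\|>1,\end{cases}
\qquad w=w_0 .
\]
Then $w(x+y)\le2w(x)+2w(y)$, and $\sum_kw_\tau(y_k)<\infty$ if and only if $y\in\ell^2$.

\subsection{Cyclostationarity and entropy}

Fix $T\in\mathbb N$. A process indexed by $\Z$ is \emph{cyclostationary} (CS) if its law is invariant under the shift by $T$. Several processes are \emph{jointly CS} if their joint law is invariant. A function of a process is \emph{equivariant} if it commutes with this shift.

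For a measure-preserving map $S$ and a finite partition $\alpha$, let
\[
h(S,\alpha)=\lim_{n\to\infty} n^{-1}\mathrm H\big(\alpha\vee S^{-1}\alpha\vee\dots\vee S^{-(n-1)}\alpha\big),
\]
where $\mathrm H$ is Shannon entropy. The measure has \emph{zero entropy} if $h(S,\alpha)=0$ for all $\alpha$. We use two standard facts \citep[Chapter~4]{Wa}. First, $h(S,\beta)\le h(S,\alpha)+\mathrm H(\beta\mid\alpha)$. Second, the finite partitions with $h(S,\alpha)=0$ are exactly those contained in a certain $\sigma$-algebra, the \emph{Pinsker algebra}.

\section{Functional PARMA Model}\label{S:model}

\subsection{Model formulation}

Let $p\ge1$ and $q\ge0$, and let $\phi_{i,k},\psi_{j,k}\in\mathcal L_\cH$ be $T$-periodic in $k$. For sequences in $\cH$, define
\[
(Ly)_k=y_k-\sum_{i=1}^p\phi_{i,k}(y_{k-i}),\qquad (Mu)_k=u_k+\sum_{j=1}^q\psi_{j,k}(u_{k-j}),
\]
so that \eqref{model} reads $LX=M\eps$. The following assumption is in force in the whole paper.

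\begin{As}
The $\cH$-valued random variables $\eps_k$, $k\in\Z$, are independent, and $\eps_{k+T}$ has the same law as $\eps_k$.
\end{As}

\noindent The innovations may be degenerate or have arbitrarily heavy tails.

\begin{Def}
A \emph{solution} is a process $X$, defined on a possibly enlarged probability space, with $LX=M\eps$ almost surely. It is \emph{jointly CS} if $(X,\eps)$ is CS. It is \emph{causal} if each $X_k$ is a measurable function of $(\eps_t)_{t\le k}$. A \emph{free solution} is a CS process $Y$ with $LY=0$.
\end{Def}

\subsection{Multivariate representation}

Define companion operators on $\cH^p$, and their product over one cycle, by
\[
\Phi_k(x_1,\dots,x_p)=\Big(x_2,\dots,x_p,\sum_{i=1}^p\phi_{i,k}(x_{p+1-i})\Big),\qquad \bP=\Phi_T\cdots\Phi_1 .
\]
\citet{KP} use the corresponding product on $\cH^T$, which has the same non-zero spectrum. The \emph{state} of a sequence $y$ after cycle $n$ is $\boldsymbol y_n=(y_{nT-p+1},\dots,y_{nT})$. If $Ly=u$, then
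\begin{equation}\label{state}
\boldsymbol y_n=\bP\boldsymbol y_{n-1}+\boldsymbol\rho_n(u),\qquad
\boldsymbol\rho_n(u)=\sum_{s=1}^T\Phi_T\cdots\Phi_{s+1}\big(0,\dots,0,u_{(n-1)T+s}\big).
\end{equation}
Conversely, each solution of \eqref{state} is the state sequence of exactly one $y$ with $Ly=u$. Thus the laws of free solutions correspond to the $\bP$-invariant Borel probability measures on $\cH^p$. Also, for $T$-periodic $u$, the equation $Lv=u$ has a $T$-periodic solution if and only if $\boldsymbol\rho_1(u)\in\ran(\I-\bP)$.

\begin{Prop}\label{tight}
The following are equivalent.
\begin{itemize}
\item[\textnormal{(a)}] There is a CS solution.
\item[\textnormal{(b)}] There is a jointly CS solution.
\item[\textnormal{(c)}] Some process that satisfies \eqref{model} for $k\ge1$, with arbitrary and possibly anticipating initial values, has $\limsup_N N^{-1}\sum_{n=1}^N\Prob(\|\boldsymbol X_n\|\le R)>0$ for some $R$.
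\end{itemize}
\end{Prop}

\noindent Our non-existence results therefore say that every solution escapes to infinity in the averaged sense of (c), however it is started.

\subsection{Impulse responses}

\begin{Def}
A \emph{response} to $x\in\cH$ at time $s$ is a sequence $y\in\cH^\Z$ with $Ly=M\delta_sx$. The \emph{cost} of $x$ is
\[
\kappa_{\tau,s}(x)=\inf\Big\{\sum_{k\in\Z}w_\tau(y_k):\ Ly=M\delta_sx\Big\}\in[0,\infty],\qquad \kappa_s=\kappa_{0,s}.
\]
The unique response that vanishes before time $s$ is denoted by $G_s^+x$.
\end{Def}

\noindent Let $\eps'$ be an independent copy of $\eps$. The \emph{cost condition} is
\begin{equation}\label{C}
\Exp\kappa_s(\eps_s-\eps'_s)<\infty,\qquad s=1,\dots,T.\tag{C}
\end{equation}

\begin{Prop}\label{series}
If \eqref{C} holds, there are $a_s\in\cH$ and Borel maps $g_s\colon\cH\to\cH^\Z$, $s=1,\dots,T$, such that
\begin{equation}\label{adm}
Lg_s(\eps_s)=M\delta_s(\eps_s-a_s)\quad\text{a.s.},\qquad \sum_{k\in\Z}\Exp w\big(g_s(\eps_s)_k\big)<\infty .
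\end{equation}
Given any such maps, extend them by $a_{t+T}=a_t$ and $g_{t+T}(x)_{k+T}=g_t(x)_k$, and put $Z_{k,t}=g_t(\eps_t)_k$. Then
\begin{equation}\label{Lambda}
\Lambda_k=\sum_{t\in\Z}\big(Z_{k,t}-\Exp[Z_{k,t}]\big)
\end{equation}
converges almost surely, where $[\,\cdot\,]$ is the truncation. The pair $(\Lambda,\eps)$ is CS, and $d=M\eps-L\Lambda$ is a deterministic $T$-periodic sequence.
\end{Prop}

\noindent Thus $\Lambda$ solves \eqref{model} up to a deterministic drift. Put $b=\boldsymbol\rho_1(d)\in\cH^p$. The \emph{drift condition} is
\begin{equation}\label{D}
\text{some orbit of }x\mapsto\bP x+b\text{ visits some ball with positive upper density.}\tag{D}
\end{equation}
It holds in particular if this map has a fixed point, that is, if $b\in\ran(\I-\bP)$.

\section{Existence of cyclostationary solutions}\label{S:main}

\subsection{Necessary and sufficient conditions}

\begin{As}\label{Z}
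Every $\bP$-invariant Borel probability measure on $\cH^p$ has zero entropy.
\end{As}

\noindent This assumption involves neither the noise nor the moving average part. The following auxiliary result shows that it is mild.

\begin{Prop}\label{check}
Assumption~\ref{Z} holds in each of the following cases:
\textnormal{(a)} $\sigma(\bP)\cap\mathbb T$ has Lebesgue measure zero;
\textnormal{(b)} $\sup_n\|\bP^n\|<\infty$;
\textnormal{(c)} $\bP$ is normal.
\end{Prop}

\begin{Theo}\label{main}
Let Assumption~\ref{Z} hold.
\begin{itemize}
\item[\textnormal{(a)}] Each $x$ with $\kappa_s(x)<\infty$ has exactly one response $G_sx\in\ell^2$, and $G_s$ is linear. Hence $Z_{k,t}=(G_t(\eps_t-a_t))_k$ in \eqref{Lambda}.
\item[\textnormal{(b)}] The fPARMA equation \eqref{model} has a CS solution if and only if \eqref{C} and \eqref{D} hold. Condition \eqref{D} does not depend on the choice of the $a_s$.
\item[\textnormal{(c)}] In that case, the jointly CS solutions are exactly the processes
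\[
X=\Lambda+V,
\]
where $V$ is CS, independent of $\eps$, and satisfies $LV=d$.
\end{itemize}
\end{Theo}

\noindent Condition \eqref{C} concerns one season at a time. The laws of different seasons interact only through the drift, which usually takes a simpler form.

\begin{Prop}\label{drift}
Let Assumption~\ref{Z} and \eqref{C} hold.
\begin{itemize}
\item[\textnormal{(a)}] If the innovations are symmetric, one may take $a_s=0$. Then $d=0$, and \eqref{D} holds.
\item[\textnormal{(b)}] If $\ran(\I-\bP)$ is closed or $\sup_n\|\bP^n\|<\infty$, then \eqref{D} is equivalent to $b\in\ran(\I-\bP)$.
\end{itemize}
\end{Prop}

\subsection{Explicit conditions and examples}

Suppose that every point of $\sigma(\bP)\cap\mathbb T$ is isolated in $\sigma(\bP)$ and has a Riesz projection of finite rank. This holds whenever all $\phi_{i,k}$ are compact. Indeed, each $\Phi_k$ is then a compact perturbation of the same nilpotent shift, so that $\bP^p$ is compact. Let $P_-,P_0,P_+$ be the Riesz projections for the parts of the spectrum inside, on and outside $\mathbb T$. Fix $n_0$ with $n_0T\ge T+q$, and let $R_sx$ be the state of $G_s^+x$ after cycle $n_0$.

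\begin{Cor}\label{compact}
In this setting, a CS solution exists if and only if the following hold, the first three for all $s=1,\dots,T$:
\begin{itemize}
\item[\textnormal{(i)}] $\sum_{n\ge0}\Prob\big(\|\bP^nP_-R_s\eps_s\|>1\big)<\infty$;
\item[\textnormal{(ii)}] $\Exp\log^+\|P_+R_s\eps_s\|<\infty$;
\item[\textnormal{(iii)}] $P_0R_s\eps_s$ equals a constant $c_s$ almost surely;
\item[\textnormal{(iv)}] $c_1+\dots+c_T\in\ran(\I-\bP)$.
\end{itemize}
The solution is unique if and only if $P_0=0$.
\end{Cor}

\noindent If $\bP$ is invertible, (i) is a logarithmic moment condition, as in \citet{Sp}. Without invertibility, (i) is its exact replacement. The next example has no spectral splitting at all.

\begin{Ex}
Let $\cH=L^2[0,1]$, $T=2$, $p=1$ and $q=0$. Let $\phi_{1,1}=2\I$, and let $\phi_{1,2}$ be multiplication by the argument $u$. Then $\bP$ is multiplication by $2u$ and has spectrum $[0,2]$. In season $s$, let $\eps_k=\zeta_kx_s$, where $x_s(u)=|2u-1|^{\beta_s}$ with $\beta_s\ge0$, and $\zeta_k$ is symmetric $\alpha_s$-stable with $0<\alpha_s\le2$.

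A square-summable response to $x_s$ has to run forward for $u<1/2$ and backward for $u>1/2$. Integration over $u$ gives $\|y_k\|\asymp|k|^{-\beta_s-1/2}$ for this response. Moreover, $\Exp\min(r^2\zeta_s^2,1)\asymp r^{\alpha_s}$ as $r\to0$. By Theorem~\ref{main} and Proposition~\ref{drift}, a CS solution exists if and only if
\[
\alpha_s\big(\beta_s+\tfrac12\big)>1,\qquad s=1,2.
\]
Existence is thus decided by a polynomial tail index, with a separate threshold in each season.
\end{Ex}

\begin{Ex}
In general, \eqref{D} is strictly weaker than $b\in\ran(\I-\bP)$. For $m\ge5$ and $n=2^m$, give $\R^n$ the norm $\|x\|^2=\sum_{j=0}^{n-1}4^{-j}x_j^2$. Let $\cH_m$ be the subspace of vectors with sum zero, and $\phi_m$ the cyclic left shift, which has norm at most $2$. Put $u_m=(0,\dots,0,n)$ and $b_m=\phi_mu_m-u_m$. Take $T=p=1$, $q=0$, $\bP=\bigoplus_m\phi_m$ on $\bigoplus_m\cH_m$, and $\eps_k=b=(b_m)_m$. Assumption~\ref{Z} holds because each block has finite order.

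The only fixed point in block $m$ is $(1,\dots,1)-u_m$, which has norm at least one. Hence $b\notin\ran(\I-\bP)$. On the other hand, the orbit of zero in block $m$ is $\phi_m^ku_m-u_m$. Its norm is at most $2/n$, except during the last $2m$ steps of each period of length $2^m$. Since $\sum_{m\ge5}2m2^{-m}=3/4$, condition \eqref{D} holds.
\end{Ex}

\section{Arbitrary bounded operators}\label{S:general}

Assumption~\ref{Z} is not imposed in this section.

\subsection{Uniqueness and causality}

We call a CS solution \emph{unique} if any two CS solutions driven by the same noise agree almost surely.

\begin{Theo}\label{unique}
\mbox{}
\begin{itemize}
\item[\textnormal{(a)}] Equation \eqref{model} has a unique CS solution if and only if the point mass at zero is the only $\bP$-invariant probability measure, \eqref{C} holds, and $b\in\ran(\I-\bP)$.
\item[\textnormal{(b)}] It has a causal CS solution if and only if
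\begin{equation}\label{Cplus}
\sum_{k\ge s}\Exp w\big((G_s^+(\eps_s-\eps_s'))_k\big)<\infty,\qquad s=1,\dots,T,
\end{equation}
and $b\in\ran(\I-\bP)$, where $b$ is formed from maps $g_s=G_s^+(\,\cdot-a_s)$ satisfying \eqref{adm}.
\end{itemize}
In both cases the solution has the form $\Lambda+v$, with $v$ deterministic and $T$-periodic.
\end{Theo}

\begin{Rem}
\mbox{}
\begin{itemize}
\item[(a)] Part (b) is the necessary and sufficient form of Theorem~4.1 in \citet{KP} for independent innovations. It is the easy case, and it is close to Corollary~2.1 of \citet{Sp} and to the description of invariant laws of Ornstein--Uhlenbeck processes in \citet{CM}.
\item[(b)] The condition on invariant measures in part (a) cannot be replaced by the absence of eigenvalues. Steenbeck has constructed a Hilbert space operator without eigenvalues that has a non-trivial invariant measure; see the account in \citet{Zh}.
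\end{itemize}
\end{Rem}

\subsection{Finite moments}

Proposition~4.1 of \citet{KP} gives a sufficient condition for finite moments. The exact condition is as follows.

\begin{Theo}\label{moments}
Let $\tau>1$. Equation \eqref{model} has a CS solution with $\Exp\|X_k\|^\tau<\infty$ for all $k$ if and only if the means $\mu_k=\Exp\eps_k$ exist, $\boldsymbol\rho_1(M\mu)\in\ran(\I-\bP)$, and
\[
\Exp\kappa_{\tau,s}(\eps_s-\mu_s)<\infty,\qquad s=1,\dots,T.
\]
One such solution is then a $T$-periodic sequence plus an $L^\tau$-convergent sum of centered responses to the single innovations.
\end{Theo}

\subsection{A nonlinear solution}

\begin{Theo}\label{counter}
There are a separable Hilbert space $\cH$, an operator $\phi\in\mathcal L_\cH$ and a vector $e\in\cH$ with the following property. For i.i.d.\ standard normal $\zeta_k$, the equation
\[
X_k=\phi(X_{k-1})+\zeta_ke
\]
has a strictly stationary solution with $\Exp\|X_k\|<\infty$, although \eqref{C} fails. No stationary solution is causal, has a finite moment of order greater than one, or has the form $X_k=\sum_jf_j(\zeta_{k-j})+V_k$ with $V$ independent of $\zeta$ and the series converging in probability.
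\end{Theo}

\noindent Consequently, Theorem~\ref{main} is false without Assumption~\ref{Z}, and Theorem~\ref{moments} is false for $\tau=1$.

\section{Proofs}\label{S:proofs}

We use two elementary observations repeatedly. First, if $c_{k,t}\ge0$ and $c_{k+T,t+T}=c_{k,t}$, then
\begin{equation}\label{transport}
\sum_{k=1}^T\sum_{t\in\Z}c_{k,t}=\sum_{t=1}^T\sum_{k\in\Z}c_{k,t}.
\end{equation}
Second, suppose that several CS processes have equivariant images with a common law. If we couple them so that these images coincide and the processes are conditionally independent given the image, the result is jointly CS. This holds because regular conditional distributions are almost surely unique, and hence equivariant.

\begin{proof}[\textbf{Proof of Proposition \ref{tight}}]
Clearly (b) implies (a), and (a) implies (c). Assume (c). Let $E=\{(x,r)\in\cH^p\times[0,\infty):\|x\|\le r\}$, with the weak topology in $x$. The sets $\{r\le R\}$ are compact and metrizable. So $E\cup\{\infty\}$ is a compact metrizable space, and $E$ has the same Borel sets as under the norm topology.

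Put $W_n=(\boldsymbol X_n,\|\boldsymbol X_n\|)$ for $n\ge0$ and $W_n=\infty$ for $n<0$, and let $\boldsymbol\eps_n$ collect the innovations of cycle $n$. Let $Q_N$ be the average over $n=1,\dots,N$ of the laws of $(W_{n+j},\boldsymbol\eps_{n+j})_{j\in\Z}$. All $Q_N$ have the same noise marginal, so they are tight. Let $Q$ be a limit point along a subsequence that attains the $\limsup$ in (c). Then $Q$ is shift invariant and has the correct noise marginal. Since $\{r\le R\}$ is closed, $Q(W_0\ne\infty)>0$.

Write $W_n=(x_n,r_n)$ when $W_n\neq\infty$, and consider the set on which either $W_0=\infty$, or $W_0,W_1\in E$ and
\[
x_1=\bP x_0+\boldsymbol\rho_1(M\eps),\qquad r_1\le\|\bP\|r_0+\|\boldsymbol\rho_1(M\eps)\|.
\]
This set is closed because $\bP$ is weakly continuous. It has full measure under every $Q_N$, and hence under $Q$. The events $\{W_n\ne\infty\}$ therefore increase with $n$, up to null sets. As they have equal probability, they coincide with one invariant event. Condition $Q$ on this event. The new noise marginal is invariant and absolutely continuous with respect to the old one, which is ergodic, so it is unchanged. By \eqref{state}, the sequence $(x_n)$ defines a jointly CS solution.
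\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{series}}]
The set $\{(x,y)\in\cH\times\ell^2:Ly=M\delta_sx\}$ is closed, and $y\mapsto\sum_kw_\tau(y_k)$ is Borel. Hence $\kappa_{\tau,s}$ is universally measurable. Where it is finite, there is a universally measurable choice of a response with cost at most $\kappa_{\tau,s}+1$ \citep[Propositions 7.47 and 7.50]{BeS}. By \eqref{C} and Fubini's theorem, $\Exp\kappa_s(\eps_s-a_s)<\infty$ for some $a_s$. Modifying the chosen responses on a null set gives \eqref{adm}.

By \eqref{transport}, $\sum_t\Exp w(Z_{k,t})<\infty$ for each $k$. Almost surely, only finitely many $Z_{k,t}$ therefore have norm above one. The independent terms $[Z_{k,t}]-\Exp[Z_{k,t}]$ have summable variances. Thus \eqref{Lambda} converges almost surely, with a limit that does not depend on the order of summation. In particular, $\Lambda$ is an equivariant function of $\eps$. Applying $L$ term by term yields
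\[
d_k=(Ma)_k+\sum_t\big(L\Exp[Z_{\cdot,t}]\big)_k,
\]
which is deterministic and $T$-periodic.
\end{proof}

The main theorem rests on two lemmas. The first is the disjointness theorem of \citet{Fu}, in the form that we need.

\begin{Lem}\label{indep}
Let Assumption~\ref{Z} hold. Let $U$ be a process of independent random elements, and let $D^{(1)},D^{(2)},\dots$ be free solutions. If all these processes are jointly CS, then the family $(D^{(i)})_i$ is independent of $U$. In particular, a free solution that is an equivariant function of $U$ is deterministic.
\end{Lem}

\begin{proof}
Let $S$ be the shift by $T$ on the joint path space. By Assumption~\ref{Z}, every state $\boldsymbol D^{(i)}_n$ is measurable with respect to the Pinsker algebra of $S$. Hence so is the whole family. Let $\alpha$ be a finite partition in this algebra, and let $\beta$ be a finite partition determined by $U$ during $r$ consecutive cycles. The translates of $\beta$ under $S^r$ are independent, and $h(S^r,\alpha)\le rh(S,\alpha)=0$. Therefore
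\[
\mathrm H(\beta)=h(S^r,\beta)\le h(S^r,\alpha)+\mathrm H(\beta\mid\alpha)=\mathrm H(\beta\mid\alpha),
\]
which means that $\alpha$ and $\beta$ are independent.
\end{proof}

For $I\subset\Z$, let $\eps^I$ be $\eps$ with the coordinates in $I$ replaced by those of $\eps'$.

\begin{Lem}\label{resample}
Let $f=(f_k)_k$ be a measurable $\cH^\Z$-valued function of $\eps$. Suppose that, for each $t$, the difference $\Delta_t=f(\eps)-f(\eps^{\{t\}})$ is almost surely a function of $(\eps_t,\eps'_t)$. Suppose also that its coordinates satisfy $\Delta_{k+T,t+T}\overset d=\Delta_{k,t}$.
\begin{itemize}
\item[\textnormal{(a)}] Then $\sum_k\Exp w(\Delta_{k,t})<\infty$ for all $t$.
\item[\textnormal{(b)}] If $\Delta_t=g_t(\eps_t)-g_t(\eps_t')$ with $g_t$ as in Proposition~\ref{series}, then $f-\Lambda$ is deterministic.
\end{itemize}
\end{Lem}

\begin{proof}
Replacing one coordinate at a time gives, for finite $I$,
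\[
f_k(\eps)-f_k(\eps^I)=\sum_{t\in I}\Delta_{k,t}.
\]
The summands are independent and symmetric. The left side is a difference of two variables with one fixed law, so the partial sums are tight. For independent symmetric summands, tightness implies almost sure convergence \citep{IN}. By the Borel--Cantelli lemma, $\sum_t\Prob(\|\Delta_{k,t}\|>1)<\infty$, and so $\sum_t[\Delta_{k,t}]$ converges as well. A convergent series of uniformly bounded independent symmetric terms is bounded in $L^2$ \citep[Section 6.2]{LT}. By orthogonality, $\sum_t\Exp\|[\Delta_{k,t}]\|^2<\infty$. Thus $\sum_t\Exp w(\Delta_{k,t})<\infty$, and \eqref{transport} gives (a).

In (b), $f-\Lambda$ is almost surely unchanged when finitely many innovations are replaced. It is therefore measurable with respect to the completed tail $\sigma$-algebra, and Kolmogorov's zero--one law applies.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{main}}]
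Suppose that $y\in\ell^2$ and $Ly=0$, and let $\zeta_n$ be i.i.d.\ standard normal. Then $Y_k=\sum_n\zeta_ny_{k-nT}$ is a free solution and an equivariant function of an independent sequence. By Lemma~\ref{indep} it is deterministic, so $y=0$. Hence $L$ is injective on $\ell^2$, which proves (a).

Assume \eqref{C} and \eqref{D}. Apply Proposition~\ref{tight} to the equation $LV=d$, which has $q=0$ and deterministic noise. It yields a CS solution $V$. For any such $V$ that is independent of $\eps$, the process $\Lambda+V$ is a jointly CS solution of \eqref{model}.

Conversely, if a CS solution exists, then so does a jointly CS one. Let $X$ be any jointly CS solution. We show in three steps that \eqref{C} and \eqref{D} hold and that $X$ has the form stated in (c).

\smallskip
\emph{Step 1: Separating the noise.} Let $X^{(1)},X^{(2)},\dots$ be copies of $X$ such that, given $\eps$, the processes $X,X^{(1)},X^{(2)},\dots$ are i.i.d. They are jointly CS with $\eps$, and $D^{(i)}=X^{(i)}-X$ are free solutions. By Lemma~\ref{indep}, $\mathcal D=\sigma(D^{(i)}:i\ge1)$ is independent of $\eps$.

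Use an orthonormal basis $(e_j)$ to regard $\cH$ as a subset of $\R^{\mathbb N}$. Let $m_{k,j}(\eps)$ be the smallest median of the conditional law of $\langle X_k,e_j\rangle$ given $\eps$, and let $m_k=(m_{k,j})_j\in\R^{\mathbb N}$. Given $(\eps,X)$, the variables $\langle D_k^{(i)},e_j\rangle$, $i\ge1$, are i.i.d. Their empirical distribution functions converge almost surely, and the smallest median of the limit is $m_{k,j}(\eps)-\langle X_k,e_j\rangle$. Hence $X_k-m_k$ is $\mathcal D$-measurable, and so it is independent of $m_k$.

The sum of these two independent variables lies in $\cH$. By Fubini's theorem, there is a constant $v_k\in\R^{\mathbb N}$ with $m_k+v_k\in\cH$ almost surely. As $m$ is equivariant, we can choose $v$ to be $T$-periodic. Put $f=m+v$. Then $f$ is an $\cH^\Z$-valued equivariant function of $\eps$, and $X-f$ is independent of $\eps$. The process $M\eps-Lf=L(X-f)$ is both a function of $\eps$ and independent of it. It therefore equals a deterministic sequence $d^*$, that is,
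\begin{equation}\label{feq}
Lf(\eps)=M\eps-d^*.
\end{equation}

\emph{Step 2: Exchanging innovations.} For $I\subset\Z$, let $\pi_I$ exchange $\eps_t$ and $\eps_t'$ for all $t\in I$. This preserves the law of $(\eps,\eps')$ and the sum $\eps+\eps'$. Put $F(\eps,\eps')=f(\eps)+f(\eps')$. Let $\Xi\subset\Z$ be a random set determined by fair coin tosses, independent of $(\eps,\eps')$, and define
\[
Y=F-F\circ\pi_\Xi .
\]
By \eqref{feq}, $LY=0$. Moreover, $Y$ is an equivariant function of the independent triples $(\eps_t,\eps_t',\mathbf 1\{t\in\Xi\})$. By Lemma~\ref{indep}, $Y$ is deterministic. Applying $\pi_\Xi$ preserves the joint law and turns $Y$ into $-Y$. Hence $Y=0$.

Fix $t$. The symmetric difference $\Xi\triangle\{t\}$ has the same law as $\Xi$, so almost surely
\[
F\circ\pi_{\{t\}}=F\circ\pi_\Xi\circ\pi_{\{t\}}=F\circ\pi_{\Xi\triangle\{t\}}=F .
\]
This identity can be rewritten as
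\[
f(\eps)-f(\eps^{\{t\}})=f(\eps^{\Z\setminus\{t\}})-f(\eps').
\]
Apart from $(\eps_t,\eps_t')$, the left side involves only $\eps$, and the right side only $\eps'$. The two sides are thus conditionally independent given $(\eps_t,\eps'_t)$. Being equal, they are a function $\Delta_t$ of this pair alone.

\smallskip
\emph{Step 3: Identifying the solution.} By \eqref{feq}, $\Delta_t$ is a response to $\eps_t-\eps_t'$ at time $t$. Lemma~\ref{resample}(a) now gives \eqref{C}. Take any $a_s$ and $g_s$ that satisfy \eqref{adm}. Both $\Delta_t$ and $g_t(\eps_t)-g_t(\eps_t')$ are $\ell^2$ responses to the same impulse, so they agree by (a). By Lemma~\ref{resample}(b), $f-\Lambda$ is deterministic, and it is $T$-periodic by equivariance. Hence $V=X-\Lambda$ is CS and independent of $\eps$, and $LV=d$.

Its states form a stationary sequence with $\boldsymbol V_n=\bP\boldsymbol V_{n-1}+b$. The ergodic theorem gives \eqref{D}. Both directions of the proof hold for every admissible choice of the $a_s$, so \eqref{D} does not depend on this choice.
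\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{check}}]
Let $(Y_n)$ be stationary in $\cH^p$ with $Y_{n+1}=\bP Y_n$. Fix $v\in\cH^p$, and put $y_n=\langle Y_n,v\rangle$. We will verify the following claim in each case.
\begin{quote}
For every $\gamma>0$, there are non-random subspaces $F_N\subset\R^N$, of dimension at most $\gamma N$ for large $N$, such that the maximum-norm distance of $(y_N,\dots,y_{2N-1})$ from $F_N$ tends to zero almost surely.
\end{quote}

We first show that the claim suffices. Let $c$ be a real number that is not an atom of $y_0$. The vectors $u\in F_N$ produce at most $\sum_{j\le\gamma N+1}\binom Nj$ patterns $(\mathbf 1\{u_n>c\})_n$. This is the Vapnik--Chervonenkis bound for the positivity sets of a vector space of functions \citep{Du}. By the claim, stationarity and Markov's inequality, the pattern of $(y_N,\dots,y_{2N-1})$ differs from one of these in at most $\gamma N$ places, with probability tending to one. The entropy rate of $(\mathbf 1\{y_n>c\})_n$ is therefore $O(\gamma\log(1/\gamma))$ for all small $\gamma$, and hence zero. The half-spaces obtained in this way generate the Borel $\sigma$-algebra, which proves Assumption~\ref{Z}.

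In case (b), let $F_N$ consist of the vectors $(\langle\bP^nx,v\rangle)_{N\le n<2N}$, where $x$ ranges over the span of the first $\lfloor\sqrt N\rfloor$ vectors of an orthonormal basis. The claim follows by projecting $Y_0$ onto this span.

For the other cases, note that $l_n=\log(1+\|Y_n\|)$ has stationary increments that are bounded above. By the ergodic theorem, $l_n/n$ converges almost surely. The limit is zero, since $l_n/n\to0$ in probability. Thus $\|Y_n\|=e^{o(n)}$. In case (c), this forces $Y_0$ into the spectral subspace of the closed unit disc. There $\bP$ is a contraction, and (b) applies.

In case (a), the function $\theta(z)=\sum_{n\ge0}y_nz^n$ is analytic in the unit disc, and $(\I-z\bP)\sum_nz^nY_n=Y_0$. So $\theta$ extends analytically to the union of the disc with $\Omega=\{z:\I-z\bP\text{ is invertible}\}$. Cover the compact null set $\mathbb T\setminus\Omega$ by finitely many open arcs with disjoint closures and total length at most $\gamma/100$. Choose $\eta>0$ smaller than the length of each arc, and so small that $e^rz\in\Omega$ whenever $|r|\le\eta$ and $z\in\mathbb T$ lies outside the arcs. Let $\Gamma$ be the contour of radius $e^{-\eta}$ over the arcs and radius $e^\eta$ elsewhere, joined by radial segments. Then
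\[
y_n=\frac1{2\pi i}\int_\Gamma\theta(z)z^{-n-1}\,\mathrm dz,
\]
and $\theta$ is bounded on $\Gamma$ by a finite random constant. The outer parts contribute $O(e^{-\eta n})$.

On the part of $\Gamma$ that belongs to an arc of length $l$ and midpoint $z_0$, write $z=z_0e^u$ with $|u|\le2l$. For $n<2N$ we have $|(n+1)u|\le4lN$. Replace $e^{-(n+1)u}$ by the first $J=\lceil40lN\rceil$ terms of its Taylor series. The error is at most $\sum_{j\ge J}(e/10)^j$, which tends to zero. So we may take for $F_N$ the span of the real and imaginary parts of the sequences $(n^jz_0^{-n})_n$, $j<J$, over all arcs. Its dimension is at most $0.8\gamma N+O(1)$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{drift}}]
(a) Since $\kappa_s$ is even, $\Exp\kappa_s(\eps_s-a_s)<\infty$ implies $\Exp\kappa_s(\eps_s+a_s)<\infty$. Adding responses gives $\Exp\kappa_s(\eps_s)\le\Exp\kappa_s(2\eps_s)<\infty$. With $a_s=0$, each $Z_{k,t}$ is symmetric by linearity of $G_t$. Hence $d=0$.

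(b) Suppose that the range is closed and does not contain $b$. Then $\langle b,v\rangle\ne0$ for some $v$ with $\bP^*v=v$. Along any orbit, $\langle x,v\rangle$ changes by $\langle b,v\rangle$ in each step, so \eqref{D} fails.

Now let $\bP$ be power bounded, and assume \eqref{D}. Take a CS process $V$ with $LV=d$. The deterministic vectors $x_n=\sum_{j<n}\bP^jb=\boldsymbol V_n-\bP^n\boldsymbol V_0$ are bounded in probability, and hence bounded. They satisfy $x_{n+1}=\bP x_n+b$, so every weak limit point of their Ces\`aro means is a fixed point.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{unique}}]
(a) Suppose that there is a unique CS solution. By Proposition~\ref{tight} there is a jointly CS one, and adding an independent free solution to it gives another CS solution. So every free solution vanishes. In particular, Assumption~\ref{Z} holds, and Theorem~\ref{main} gives \eqref{C} and $X=\Lambda+V$. The difference of two independent copies of $V$ is a free solution. Hence $V$ is deterministic and $T$-periodic, and $b\in\ran(\I-\bP)$.

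Conversely, the conditions give a $T$-periodic $v$ with $Lv=d$, and so a CS solution $X^*=\Lambda+v$. Let $X$ be another one. Couple $X$ and $X^*$ conditionally independently over their common image $LX=LX^*=M\eps$. Their difference is then a free solution, and so it vanishes. Thus the conditional laws of $X$ and $X^*$ given $M\eps$ are the same point mass. It follows that $X=X^*$ almost surely in every coupling with the same noise.

(b) Under \eqref{Cplus}, Fubini's theorem provides $a_s$ for which $g_s=G_s^+(\,\cdot-a_s)$ satisfies \eqref{adm}. The resulting $\Lambda$ is causal, which proves sufficiency.

Let $X=f(\eps)$ be a causal CS solution. Then $f(\eps)-f(\eps^{\{t\}})$ is a response to $\eps_t-\eps_t'$ that vanishes before time $t$, so it equals $G_t^+(\eps_t-\eps_t')$. Lemma~\ref{resample} yields \eqref{Cplus} and shows that $v=X-\Lambda$ is deterministic. Since $X$ and $\Lambda$ are both CS, $\Lambda_k+v_k$ and $\Lambda_k+v_{k+T}$ have the same law. Hence $v$ is $T$-periodic. As $Lv=d$, we obtain $b\in\ran(\I-\bP)$.
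\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{compact}}]
Assumption~\ref{Z} holds by Proposition~\ref{check}(a). Every response to $x$ at time $s$ has the form $y=G_s^+x+h$ with $Lh=0$. Its states are $\boldsymbol h_n$ for $n\le0$, and $\bP^{n-n_0}(R_sx+\boldsymbol h_{n_0})$ for $n\ge n_0$. On the finite-dimensional space $\ran P_0$, no non-zero orbit tends to zero in either time direction. Decay of $y$ at $-\infty$ therefore forces $P_-\boldsymbol h_n=P_0\boldsymbol h_n=0$. Decay at $+\infty$ then forces $P_0R_sx=0$ and $P_+\boldsymbol h_{n_0}=-P_+R_sx$. Conversely, these relations define a response in $\ell^2$.

For $k\le0$ and for $k\ge n_0T$, the value $y_k$ is a bounded linear function of the preceding state. Each of the finitely many remaining $k$ contributes at most one to the cost. Hence $\kappa_s(x)=\infty$ if $P_0R_sx\ne0$. Otherwise, up to additive and multiplicative constants, $\kappa_s(x)$ equals
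\[
\sum_{n\ge0}w(\bP^nP_-R_sx)+\sum_{n\ge0}w(\bP_+^{-n}P_+R_sx),
\]
where $\bP_+$ is the restriction of $\bP$ to $\ran P_+$.

The second sum is comparable, in the same sense, to $\log^+\|P_+R_sx\|$. This is because $\bP_+^{-n}$ is bounded above and below by decreasing geometric sequences. Let $N$ be the number of $n\ge0$ with $\|\bP^nP_-R_sx\|>1$. The first sum lies between $N$ and $N+C$ for a constant $C$, since the orbit enters the unit ball within $N$ steps and decays geometrically from then on. Both sums are finite for every $x$. So the shift $a_s$ matters only in the constraint $P_0R_s(\eps_s-a_s)=0$, and \eqref{C} is equivalent to (i)--(iii).

The range of $\I-\bP$ is closed. Let $\bP^*v=v$, so that $P_0^*v=v$. Then
\[
\sum_n\langle\boldsymbol\rho_n(M\delta_sx),v\rangle=\langle R_sx,v\rangle=\langle P_0R_sx,v\rangle .
\]
Summing \eqref{state} for $\Lambda$ over $N$ cycles and using (iii), we get
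\[
\langle\boldsymbol\Lambda_N-\boldsymbol\Lambda_0,v\rangle=N\langle c_1+\dots+c_T-b,v\rangle+\mathcal O_{\Prob}(1).
\]
The left side is bounded in probability. Hence $c_1+\dots+c_T-b$ is orthogonal to all such $v$, and so lies in $\ran(\I-\bP)$. By Proposition~\ref{drift}(b), condition \eqref{D} is equivalent to (iv).

If $P_0=0$, the $P_-$ and $P_+$ components of a stationary orbit vanish, by iterating backward and forward, respectively. If $P_0\ne0$, take an eigenvector $u$ for an eigenvalue in $\mathbb T$, and a uniform random phase $\omega$. The law of $\operatorname{Re}(e^{i\omega}u)$ is a non-trivial invariant measure. Theorem~\ref{unique}(a) completes the proof.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{moments}}]
For $r>1$ and finitely many independent $\cH$-valued $h_t\in L^r$, we have
\begin{equation}\label{ros}
\nu_r\Big(\sum_t(h_t-\Exp h_t)\Big)\le C_r\big(\Sigma^{1/2}+\Sigma^{1/r}\big),\qquad \Sigma=\sum_t\Exp w_r(h_t).
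\end{equation}
For $r\ge2$ this follows from Rosenthal's inequality in Hilbert space. For $r<2$, apply orthogonality to the $[h_t]$, and the type $r$ inequality $\Exp\|\sum_t\xi_t\|^r\le C\sum_t\Exp\|\xi_t\|^r$ to the centered remainders $\xi_t$; see \citet[Chapters 6 and 9]{LT}.

Assume the stated conditions. As in Proposition~\ref{series}, choose responses $Z_{\cdot,t}$ to $\eps_t-\mu_t$ periodically in $t$, with $\sum_k\Exp w_\tau(Z_{k,t})<\infty$. By \eqref{transport} and \eqref{ros}, the series $\sum_t(Z_{k,t}-\Exp Z_{k,t})$ converges unconditionally in $L^\tau$. The centered terms are again responses to $\eps_t-\mu_t$. Adding a $T$-periodic solution of $Lm=M\mu$ gives the required process.

Conversely, let $X$ be a CS solution in $L^\tau$. Coupling $X$ and the noise conditionally independently over $LX=M\eps$, we may assume that it is jointly CS. The variable $(M\eps)_k\in L^\tau$ is the sum of $\eps_k$ and an independent term, so $\eps_k\in L^\tau$. The mean $m=\Exp X$ is a $T$-periodic solution of $Lm=M\mu$. Conditioning the equation on $\eps_t$ shows that
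\[
Z_{k,t}=\Exp(X_k\mid\eps_t)-m_k,\qquad k\in\Z,
\]
is a response to $\eps_t-\mu_t$ at time $t$.

Fix $k$ and a finite set $I\subset\Z$. Put $r=\tau/(\tau-1)$ and $h_t=Z_{k,t}\max(1,\|Z_{k,t}\|)^{\tau-2}$. The $h_t$ are independent, and $\langle Z_{k,t},h_t\rangle=w_\tau(Z_{k,t})=w_r(h_t)$. By H\"older's inequality and \eqref{ros}, the finite number $\Sigma=\sum_{t\in I}\Exp w_\tau(Z_{k,t})$ satisfies
\[
\Sigma=\Exp\Big\langle X_k,\sum_{t\in I}(h_t-\Exp h_t)\Big\rangle\le C_r\,\nu_\tau(X_k)\big(\Sigma^{1/2}+\Sigma^{1/r}\big).
\]
Both exponents are smaller than one, so $\Sigma$ is bounded uniformly in $I$. By \eqref{transport}, $\Exp\kappa_{\tau,s}(\eps_s-\mu_s)\le\sum_k\Exp w_\tau(Z_{k,s})<\infty$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{counter}}]
For each $n\ge2$ we build a block that has a stationary solution of small $L^1$ norm, while every response has energy at least $1/4$. Let $\lambda$ be normalized Lebesgue measure on $(-\pi,\pi]$.

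\smallskip
\emph{Step 1: A Riesz product.} Put $\eta=3^{-n}/(2n+2)$, and define the disjoint frequency bands
\[
B_i=\big\{\omega:\big||\omega|-3^{-i}\big|\le\eta\big\},\quad i=1,\dots,n,\qquad B=\bigcup_iB_i .
\]
Let $c=\lambda(B)^{-1/2}$, and let $\xi^{(i)}$ be the spectral component of $c\zeta$ in $B_i$. These are independent stationary Gaussian processes with variance $1/n$. Define
\[
u_t=n^{-1/4}\prod_{i=1}^n\big(1+n^{1/4}\xi_t^{(i)}\big).
\]
Since $|1+x|\le1+x+2x^4$, we have $\Exp|u_t|\le n^{-1/4}(1+6/n)^n\le e^6n^{-1/4}$.

Expand the product. Its linear part is $\sum_i\xi^{(i)}$. Each other term belongs to an index set $I$ with $|I|\ne1$. Its uncentered spectral measure is a convolution, supported within $n\eta$ of the points $\sum_{i\in I}\pm3^{-i}$. By uniqueness of balanced ternary expansions, these points have distance at least $3^{-n}$ from every $\pm3^{-j}$, $j\le n$. So the uncentered spectral measure $\nu$ of the square-integrable process $r=c\zeta-u$ satisfies $\nu(B)=0$.

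Approximating $2\cdot\mathbf 1_B$ in $L^2(\nu+\lambda)$ by a cosine polynomial, we find a finitely supported real sequence $\beta$ whose Fourier transform satisfies
\begin{equation}\label{beta}
\int|\hat\beta|^2\,\mathrm d\nu\le\frac1n,\qquad \lambda\big(|\hat\beta|\ge1\big)\ge\frac{\lambda(B)}2 .
\end{equation}
Translating $\beta$ preserves \eqref{beta}. We may thus assume that its support lies in $\{D,\dots,D+D_0\}$, where $D_0$ is fixed and $D$ is at our disposal.

\smallskip
\emph{Step 2: The block.} Let $\cH_n$ consist of the pairs $(x,z)$ of real sequences $x=(x_j)_{j\ge0}$ and $z=(z_j)_{0\le j\le D+D_0}$ with finite squared norm $\sum_j4^{-j}(x_j^2+z_j^2)$. Let $S$ be the left shift, filling in a zero at the end of $z$. Define
\[
\phi_n(x,z)=(Sx,\ Sz-x_0\beta),\qquad e_n=(0,c\beta).
\]
For large $D$, we have $\|\phi_n\|\le3$ and $\|e_n\|\le1/n$. The process $X_t^{(n)}=(x_t,z_t)$ with
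\[
x_{t,j}=u_{t+1+j},\qquad z_{t,j}=\sum_{i\ge j}\beta_i\,r_{t+j-i}
\]
is an equivariant function of $\zeta$. It satisfies $X_t^{(n)}=\phi_n(X_{t-1}^{(n)})+\zeta_te_n$, because $r_t=c\zeta_t-x_{t-1,0}$.

For $j\le D$ we have $z_{t,j}=(\beta*r)_{t+j}$, so $\Exp|z_{t,j}|\le n^{-1/2}$ by \eqref{beta}. For $j>D$ we have $\Exp|z_{t,j}|\le\Exp|r_0|\sum_i|\beta_i|$, a bound that does not depend on $D$. Taking $D$ large gives
\begin{equation}\label{small}
\Exp\|X_t^{(n)}\|\le Cn^{-1/4}
\end{equation}
with an absolute constant $C$.

Now let $(x_t,z_t)_t$ be any square-summable response to $e_n$ at time zero, and put $a_t=x_{t-1,0}$. Since $S$ is nilpotent on the second component, $z_{t,0}=(\beta*(\delta_0c-a))_t$. Parseval's identity and \eqref{beta} yield
\begin{equation}\label{large}
\sum_t\|(x_t,z_t)\|^2\ge\int\big(|\hat a|^2+|\hat\beta|^2|c-\hat a|^2\big)\,\mathrm d\lambda\ge\frac{c^2}2\,\lambda\big(|\hat\beta|\ge1\big)\ge\frac14 .
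\end{equation}

\emph{Step 3: The direct sum.} Let $\cH$, $\phi$, $e$ and $X$ be the direct sums of these objects over $n=2,4,8,\dots$, all driven by the same $\zeta$. By \eqref{small}, $X$ is an integrable stationary solution. By \eqref{large}, no non-zero multiple of $e$ has a square-summable response, so \eqref{C} fails. Theorems~\ref{unique}(b) and~\ref{moments} therefore exclude causal solutions and moments of order greater than one.

Finally, suppose that $f(\zeta)+V$ is a solution, where $f(\zeta)_k=\sum_jf_j(\zeta_{k-j})$ and $V$ is independent of $\zeta$. Then $LV$ is deterministic, as in Step~1 of the proof of Theorem~\ref{main}. So $(f_{k-t}(\zeta_t)-f_{k-t}(\zeta_t'))_k$ is a response to $(\zeta_t-\zeta'_t)e$. Lemma~\ref{resample}(a) would then imply \eqref{C}, a contradiction.
\end{proof}

\section{Concluding remarks}\label{S:end}

For a functional ARMA equation, periodic or not, the existence of a stationary solution depends on how cheaply the deterministic recursion can absorb a single innovation. We have shown that this expected cost, together with a drift condition, is the exact criterion whenever the one-cycle operator has no invariant measure of positive entropy. Stability, invertibility, hyperbolicity and moment assumptions are not needed. Criteria of the same kind characterize unique solutions, causal solutions and solutions with moments of order greater than one for all bounded operators.

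One case remains without an explicit criterion. If $\bP$ has an invariant measure of positive entropy, and non-causal solutions without moments of order greater than one are admitted, the only characterization we offer is the non-explosion condition of Proposition~\ref{tight}. Theorem~\ref{counter} shows that the cost condition is not necessary there. Extensions to Banach spaces and to dependent innovations are further directions for research.

\end{document}
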